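\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{Combinatorial Data Fusion in Time $N^{1+\varepsilon}$:\\
a Randomized $O_\varepsilon(\log^{3/2} b \, \log r)$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Combinatorial data fusion}, also known as Steiner multicut, asks for a lightest set of
edges whose deletion leaves none of $b$ \textit{forbidden sets} inside one component of a graph.
Darling, Harris, Phulara and Proos obtained a factor $b$ from a Gomory-Hu tree.
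Let $N$ be the input size, $r$ the largest cardinality of a forbidden set, and $k$ the cardinality
of the union of these sets. For each fixed $\varepsilon>0$ we give a randomized algorithm which runs
in time $O(N^{1+\varepsilon})$ and, with high probability, achieves the factor
$O_\varepsilon(\log b \cdot \min\{\log k, \log r \sqrt{\log k}\})$. This is always
$O_\varepsilon(\log^{3/2} b \log r)$.
Published tree constructions give $O(\log b \log^2 n \log\log n)$ in comparable time on $n$ vertices,
and linear programming gives $O(\log b \log k)$ in polynomial time.
Our factor has at most the order of the latter, and has smaller order when $\log r = o(\sqrt{\log k})$.
The algorithm uses a tree as a coordinate system for a semidefinite relaxation,
tests the relaxation with single-commodity flows, and rounds it with shortest path computations.
\end{abstract}

\section{Machine learning context}

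\subsection{Conflicting evidence about labels}
Darling, Harris, Phulara and Proos \cite{dar} model the merging of inconsistent data sources as a cut
problem. A weighted edge is evidence that two objects share a label. A \textbf{forbidden set}
is a collection of objects known not to have one common label. The two kinds of information are
reconciled by discarding as little edge weight as possible.

\subsection{Accuracy versus speed}
The graphs in such applications are large. The algorithm of \cite[Section 7]{dar} replaces the graph by
a Gomory-Hu tree and runs greedy set cover there. With $b$ forbidden sets, its cost is at most
$b$ times the optimum. Better guarantees are available from large linear programs, at a price in running time.
Here we obtain the accuracy of a semidefinite relaxation in time close to linear.

\section{Problem statement}

\subsection{Notation}
Let $G=(V,E,w)$ be a connected graph with $n$ vertices, $m$ edges and positive edge weights.
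Let $\F$ be a family of $b \geq 1$ subsets of $V$, each of cardinality between $2$ and $r$, where $r$ is attained.
The $k$ vertices in their union are the \textbf{terminals}. The input size is
$N := m + \sum_{F \in \F}|F|$.

An edge set is \textbf{feasible} if, after its deletion, no component contains a member of $\F$.
Let $\OPT$ be the least weight of a feasible set. A set $S \subset V$ \textbf{splits} $F$ if
$F$ meets both $S$ and $V \setminus S$. Write $\partial S$ for the edges leaving $S$; to \textbf{buy} $S$
is to delete $\partial S$.

Read $\log b$ as $\log(b+1)$. The notation $\tilde O$ hides powers of $\log N$.
``With high probability'' means with failure probability at most $N^{-c}$, for a constant $c$ of our choice.

\subsection{Earlier work: Steiner multicut}
Klein, Plotkin, Rao and Tardos \cite{kle} studied the problem under the name \texttt{Steiner multicut}.
Nagarajan \& Ravi \cite{nag} generalized it to \texttt{requirement cut}, for which
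Gupta, Nagarajan \& Ravi \cite{gup} and Schwartz \& Sharoni \cite{sch} proved the bounds specialized
in Table \ref{t:known}.

A fast algorithm results from replacing the Gomory-Hu tree by a tree which approximates all cuts,
such as that of Agassy, Dorfman \& Kaplan \cite{aga}. The guarantee is then the quality of the tree,
multiplied by $O(\log b)$. Grids force quality $\Omega(\log n)$ (see \cite{aga}), so this analysis stops at
$\log b \log n$, however quickly the tree is built.
For pairs of terminals, Haeupler et al.\ \cite{hae} approximate the related multicommodity flow
problem within a constant in time $(m+b)^{1+\varepsilon}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Method & Factor & Time \\
\hline
Gomory-Hu tree \cite{dar} & $b$ & polynomial \\
Linear program \cite{kle} & $O(\log^3 (br))$ & polynomial \\
Linear program \cite{gup} & $O(\log b \log k)$ & polynomial \\
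Configuration LP \cite{sch} & $O(r \log b \sqrt{\log k} \log\log k)$ & polynomial \\
Set cover on the tree of \cite{aga} & $O(\log b \log^2 n \log\log n)$ & $\tilde O(N)$ \\
Theorem \ref{t:main} & see (\ref{e:ratio}) & $O(N^{1+\varepsilon})$ \\
\hline
\end{tabular}
\caption{Guarantees for combinatorial data fusion.} \label{t:known}
\end{table}

\subsection{Main result}

\begin{theorem} \label{t:main}
For each fixed $\varepsilon \in (0,1)$ there is a randomized algorithm which runs in time
$O(N^{1+\varepsilon})$ and, with high probability, returns a feasible edge set of weight at most
\begin{equation} \label{e:ratio}
2^{O(1/\varepsilon)} \cdot \log b \cdot \min\left\{\log k, \; \log r \sqrt{\log k}\right\} \cdot \OPT .
\end{equation}
Arithmetic operations on the input weights are counted at unit cost.
\end{theorem}

\textbf{Examples: } Since $k \leq br$, the factor is $O_\varepsilon(\log^{3/2} b \log r)$: use the second term
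of the minimum if $r \leq b$, and the first otherwise. For forbidden sets of cardinality $(\log b)^{O(1)}$
it is $O_\varepsilon(\log^{3/2} b \log\log b)$.

\subsection{Sources of the ideas}
Alternating between an embedding and single-commodity flows is due to Khandekar, Rao \& Vazirani \cite{kha}
and Arora \& Kale \cite{ak}. Sherman showed that $N^\varepsilon$ flows can buy a better factor \cite{she09},
and used cut-approximating trees as preconditioners \cite{she13}. Covering a low-dimensional projection
by balls is familiar from Andoni \& Indyk \cite{and}. Our constraint on each forbidden set is a Euclidean
form of the spanning tree constraint in \cite{nag}.

Section \ref{s:balls} adapts the random partitions of \cite{ckr, frt}. Lemma \ref{l:smooth} is a fast counterpart
of the theorem of Arora, Rao \& Vazirani \cite{arv}, in the local growth form of Chang, Naor \& Ren \cite{cnr}.
Replacing points by nearby representatives follows \cite{cnr}, and Gaussian maxima over neighborhoods
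appear in Rothvoss's account \cite{rot} of \cite{arv}. The final thresholding follows the orthogonal
separators of \cite{cmm}.

\section{A tree as a coordinate system}

\subsection{Reduction to small integer weights} \label{s:weights}
By binary search, find the least edge weight $w_*$ for which the set $E_*$ of edges of weight at most $w_*$
is feasible. Then $w_* \leq \OPT \leq w(E_*) \leq m w_*$. Replace $w(e)$ by
$\lceil (m/w_*) \min\{w(e), m w_*\} \rceil$. The new optimum is at most $2(m/w_*)\OPT$.

Suppose a feasible set has new weight $W$. If it has no edge of old weight above $mw_*$, its old weight
is at most $(w_*/m)W$. Otherwise $w(E_*) \leq (w_*/m)W$. We return the better of the two sets, and lose a factor $2$.
From now on, weights are integers between $1$ and $m^2$.

\subsection{Results quoted from the literature}
\begin{enumerate}
\item[(Q1)] \textbf{Cut-approximating tree} \cite{rst, pen}\textbf{:}
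In time $\tilde O(m)$ one finds, with high probability, a rooted tree $T$ with leaf set $V$ and the following
properties, for some $Q = (\log N)^{O(1)}$. The depth is at most $Q$. Give each tree edge $a$ the capacity
$c_a := w(\partial S_a) > 0$, where $S_a$ is the set of leaves below $a$. Then every $S \subset V$ can be
separated from $V \setminus S$ in $T$ by edges of total capacity at most $Q\, w(\partial S)$.

\item[(Q2)] \textbf{Minimum cost flow} \cite{che}\textbf{:}
In a network with $m'$ arcs and polynomially bounded integer data, an optimum flow is found with high probability
in time $m'^{1+o(1)}$. So are optimum dual potentials, by shortest paths in the residual network.
Dynamic trees \cite{sle} list the first vertex, last arc and amount of each path in a decomposition
of an acyclic flow into at most $m'$ paths, in time $\tilde O(m')$.

\item[(Q3)] \textbf{Laplacian systems} \cite{spi}\textbf{:}
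A Laplacian system on $m'$ edges is solved to relative error $\eta$ in $\tilde O(m' \log(1/\eta))$
operations, with high probability.

\item[(Q4)] \textbf{Matrix multiplicative weights} \cite{ak}\textbf{:}
Let $P_1, \ldots, P_R$ be symmetric matrices of order at most $\nu$ and norm at most $\omega$, where $R \geq \ln \nu > 0$.
Put $\eta := \omega^{-1}\sqrt{(\ln \nu)/R}$, and let $\rho_t$ be $\exp(\eta \sum_{s<t} P_s)$ divided by its trace. Then
\[
\lambda_{\max}\Big(\sum_t P_t\Big) - \sum_t \ip{P_t}{\rho_t} \leq 2 \omega \sqrt{R \ln \nu}.
\]
Diagonal matrices give the same statement for vectors.

\item[(Q5)] \textbf{Least-rank lists} \cite{coh}\textbf{:}
Give the edges positive lengths, and the terminals independent uniform \textbf{ranks} in $(0,1)$.
In expected time $\tilde O(m)$ one computes, for all vertices $v$, a list which identifies the terminal
of least rank within any given distance of $v$.
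\end{enumerate}

\subsection{Cheap tree cuts come first} \label{s:cheap}
The algorithm proceeds in phases. A phase receives an integer budget $B \geq \OPT$, with $B \leq 2w(E)$,
and the $b'$ forbidden sets which are still unsplit. Put $\tau := B/b'$.

Scan the edges of $T$ once. Buy $S_a$ if $c_a$ is at most $\tau$ times the number of remaining sets
which it splits, and discard those sets. This costs at most $B$. It takes time $\tilde O(N)$, because $F$
is split by at most $Q|F|$ of the $S_a$. If at least $b'/2$ sets were discarded, the phase ends.
Otherwise the remaining family $\F'$ satisfies
\begin{equation} \label{e:nocheap}
b'/2 < |\F'| \leq b', \qquad
\tau \cdot |\{F \in \F' : S_a \mbox{ splits } F\}| \leq c_a \quad \mbox{for all } a.
\end{equation}

\subsection{Tree coordinates: why the matrices stay small}
Take one coordinate for each edge of $T$, and one spare coordinate. For $v \in V$, let $\beta_v$ have entry
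$c_a^{-1/2}$ at each edge $a$ above $v$, and zeros elsewhere. The Cauchy-Schwarz inequality gives, for every vector $\zeta$,
\begin{equation} \label{e:cs}
\ip{\beta_u - \beta_v}{\zeta}^2 \leq 2Q \sum_{a :\, S_a \text{ splits } \{u,v\}} \zeta_a^2/c_a .
\end{equation}
For non-negative weights $M$ on pairs of vertices, define
\[
L(M) := \sum_{\{u,v\}} M(u,v) (\beta_u - \beta_v)(\beta_u - \beta_v)^{\top}.
\]

\begin{lemma} \label{l:coord}
\begin{enumerate}
\item[(a)] Each $S \subset V$ has a vector $\xi_S$ with $\|\xi_S\|^2 \leq Q\, w(\partial S)$ and
$\ip{\beta_u - \beta_v}{\xi_S} = 1_S(u) - 1_S(v)$ for all $u,v$.
\item[(b)] If the demands $M$ can be routed in $G$ with load at most $\kappa w(e)$ on each edge $e$, then
$0 \preceq L(M) \preceq 2Q\kappa I$.
\item[(c)] Assume (\ref{e:nocheap}). Let $\mathcal{G} \subseteq \F'$, and for each $F \in \mathcal{G}$ choose any
spanning tree of the complete graph on $F$. Let $M$ be $\tau$ times the sum of these trees, and put
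\[
P := 2Q I - 4Q^2 (L(M) + 2Q I)^{-1}.
\]
Then $0 \preceq P \preceq 2QI$ and $P \preceq L(M)$. Moreover, for all $S$,
\[
\xi_S^{\top} P \xi_S \geq \frac{\tau}{4} \, |\{F \in \mathcal{G} : S \mbox{ splits } F\}|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (Q1), $1_S$ extends to a function $f$ from the nodes of $T$ to $\{0,1\}$ which changes across capacity at most
$Q\,w(\partial S)$. Let the entry of $\xi_S$ at $a$ be $\sqrt{c_a}$ times the value of $f$ at the lower end of $a$
minus its value at the upper end. Let the spare entry be zero.

(b) The pairs split by $S_a$ have total demand at most $\kappa c_a$. Sum (\ref{e:cs}) over the pairs.

(c) Diagonalizing $L(M)$ shows that
\begin{equation} \label{e:parallel}
\xi^{\top} P \xi = \min_{\zeta} \left\{ (\xi-\zeta)^{\top} L(M) (\xi - \zeta) + 2Q \|\zeta\|^2 \right\}.
\end{equation}
The choices $\zeta = \xi$ and $\zeta = 0$ give the two upper bounds.
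Say that $\zeta$ \textit{disturbs} $F$ if $|\ip{\beta_u - \beta_v}{\zeta}| > 1/2$ for some $u,v \in F$.
By (\ref{e:cs}) and (\ref{e:nocheap}), at most $8Q\|\zeta\|^2/\tau$ sets are disturbed.
If $S$ splits an undisturbed $F \in \mathcal{G}$, then some edge of the spanning tree of $F$ crosses $S$. This edge contributes at least
$\tau/4$ to the first term of (\ref{e:parallel}) at $\xi = \xi_S$. The second term is at least $\tau/4$ times the number of disturbed sets.
\end{proof}

\section{Layouts from single-commodity flows}

\subsection{Goal}
Fix $A := 700$ and $\mu_0 := 1/(256A^2)$. Let $J = O(\log r)$ be the least integer with $4^J \geq 64A^2 r$.

\begin{definition}
A \textbf{layout} consists of positive edge lengths $x$, a map $\psi: V \to \R^\ell$ with $\ell = O(\log N)$, and sets $Z_{F,j} \subseteq F$
for $F \in \F'$ and $0 \leq j \leq J$, none of cardinality one, such that:
\begin{enumerate}
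\item[(L1)] distinct $u,v \in Z_{F,j}$ have $\|\psi(u) - \psi(v)\| > A 2^{-j}$;
\item[(L2)] if $v \in Z_{F,j}$, $u \in V$ and $\dist_x(u,v) < 4^{-j}$, then $\|\psi(u) - \psi(v)\| \leq 3 \cdot 2^{-j}$.
\end{enumerate}
Its \textbf{volume} is $\sum_e w(e) x_e$. The \textbf{mass} of $F$ is $\mu(F) := \sum_j 4^{-j}|Z_{F,j}|$.
\end{definition}

Section \ref{s:round} converts volume into cost, and mass into probability of being split.

\begin{proposition} \label{p:layout}
Fix $\delta \in (0,1)$. If $B \geq \OPT$ and (\ref{e:nocheap}) holds, then in time $O(N^{1+O(\delta)})$ one finds,
with high probability, a layout of volume at most $2^{O(1/\delta)} B$ with
\[
\sum_{F \in \F'} \min\{1, \mu(F)\} \geq \mu_0 b'/8.
\]
\end{proposition}

Two lemmas prepare for the construction. Put $\ell := \lceil \delta \log_2 N \rceil$.

\begin{lemma} \label{l:cubes}
Tile $\R^\ell$ by a grid of cubes of diameter $s$. At most $11^\ell$ cube centers lie within distance $2s$ of any point,
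and they can be listed in time $2^{O(\ell)}$.
\end{lemma}

\begin{proof}
These cubes have volume $(s/\sqrt{\ell})^\ell$ each. They lie in a ball of radius $5s/2$, whose volume is at most
$(2.5\, s \sqrt{2\pi e/\ell})^\ell$, and $2.5\sqrt{2\pi e} < 11$. List them by searching the grid outward from the nearest center.
\end{proof}

\begin{lemma} \label{l:exit}
Let $x$ be positive edge lengths, let $h > 0$, and let the vertices of $C \subseteq V$ hold supplies of total amount $\Sigma$.
One minimum cost flow computation, on the edges meeting $C$, yields a flow, a set of \textbf{blocked} vertices,
and lengths $y \geq 0$ such that:
\begin{enumerate}
\item the flow respects the capacities $w$, and consists of paths of length at most $h$ from the supplies to $V \setminus C$;
\item it carries the whole supply of every vertex which is not blocked;
\item every blocked vertex is at distance at least $h$ from $V \setminus C$ under $x+y$;
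\item $\sum_e w(e) y_e \leq h\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Merge $V \setminus C$ into a sink. Give each edge capacity $w(e)$ and cost $x_e$ in either direction.
Join each vertex of $C$ to the sink by an escape arc of cost $h$ and unlimited capacity.
An optimum flow is acyclic. Each of its paths either is a single escape arc, or avoids escape arcs and has length at most $h$,
since any other path could be replaced by the escape arc at its source.
Keep the paths of the second kind, and call $v$ blocked if its escape arc is used. This gives 1 and 2.

The dual maximizes $\sum_v \mathrm{supply}(v) f(v) - \sum_e w(e) y_e$, subject to $y \geq 0$, $f \leq h$, $f = 0$ outside $C$, and
$|f(u) - f(v)| \leq x_e + y_e$ for $e = \{u,v\}$. By complementary slackness $f = h$ at blocked vertices, which gives 3.
The optimum value is non-negative, which gives 4.
\end{proof}

\subsection{Algorithm} \label{s:rounds}
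Put $\kappa := 2(J+1)11^\ell$. A constant $\Gamma = 2^{O(1/\delta)}$ and a number of rounds $R = N^{O(\delta)}$ will be fixed in the proof.
Round $t$ either stops with a layout, or produces a matrix $P_t$ in tree coordinates and a vector $p_t$ indexed by $E$.
Let $\rho_t$ and $\pi_t$ be the matrix and the probability vector which (Q4) forms from these two sequences, with $\omega := 2Q\kappa$.

\begin{enumerate}
\item \textbf{Embedding: } Put $X_t := QB\rho_t$ and $\hat x_e := B\pi_t(e)/w(e)$.
Let $x_e$ be $2\Gamma \hat x_e$, rounded up to a multiple of $4^{-J}/w(E)$.
Writing $D(u,v) := (\beta_u - \beta_v)^{\top} X_t (\beta_u - \beta_v)$, compute $\psi: V \to \R^\ell$ with
\begin{equation} \label{e:sketch}
D(u,v) \leq \|\psi(u) - \psi(v)\|^2 \leq \Gamma D(u,v) \quad \mbox{for all } u,v.
\end{equation}

\item \textbf{Nets: } For each $F \in \F'$ choose greedily $Y_{F,0} \subseteq \cdots \subseteq Y_{F,J} \subseteq F$,
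where $Y_{F,j}$ is maximal with pairwise $\psi$-distances above $A2^{-j}$. Call $F$ \textbf{collapsed} if
\[
\sum_{j :\, |Y_{F,j}| \geq 2} 4^{-j} |Y_{F,j}| < \mu_0 .
\]

\item \textbf{Many collapsed sets: } Suppose at least $b'/4$ sets are collapsed. Each has $|Y_{F,0}| = 1$.
Span it by a tree as follows. Join each point of $Y_{F,j} \setminus Y_{F,j-1}$ to a point of $Y_{F,j-1}$ within
$\psi$-distance $A2^{1-j}$. Join each point outside $Y_{F,J}$ to a point of $Y_{F,J}$ within $\psi$-distance $A2^{-J}$.
Let $P_t$ be the matrix of Lemma \ref{l:coord}(c) for these trees, put $p_t := 0$, and end the round.

\item \textbf{Requests: } Otherwise more than $b'/4$ sets are not collapsed. For each of them choose
$Y'_{F,j} \subseteq Y_{F,j}$, none of cardinality one, with
\[
\mu_0 \leq \sum_j 4^{-j}|Y'_{F,j}| \leq 3 .
\]
To do so, add one or two points at a time until the sum reaches $\mu_0$.
A triple $(F,j,v)$ with $v \in Y'_{F,j}$ is a \textbf{request}, of weight $4^{-j}$.

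\item \textbf{Flows: } For each $j$, tile $\R^\ell$ by cubes of diameter $2^{-j}$.
For each cube containing $\psi(v)$ for some request $(F,j,v)$, let $C$ consist of the vertices mapped within distance $2 \cdot 2^{-j}$ of its center.
Apply Lemma \ref{l:exit} to $C$ with $h = 4^{-j}$, placing supply $\tau$ at $v$ for each such request.
A request is blocked if its vertex is blocked in this computation.

\item \textbf{Many routed requests: } Suppose the requests which are not blocked have total weight at least $\mu_0 b'/16$.
Let $M$ record the amounts sent between the endpoints of all the flow paths. Put $P_t := -L(M)$,
let $p_t(e)$ be the total flow on $e$ divided by $w(e)$, and end the round.

\item \textbf{Stopping: } Otherwise add all the lengths $y$ of Step 5 to $x$.
Let $Z_{F,j}$ consist of those $v$ for which $(F,j,v)$ is a blocked request, unless there is only one, in which case $Z_{F,j} := \emptyset$.
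Return $x$, $\psi$ and these sets.
\end{enumerate}

\subsection{Proof of Proposition \ref{p:layout}}
\begin{proof}
\textbf{Step I: the output is a layout.}
Property (L1) is inherited from the nets. Take a request $(F,j,v)$ with region $C$. The point $\psi(v)$ is within $2^{-j}/2$ of the
center of its cube, so
\begin{equation} \label{e:region}
\|\psi(u) - \psi(v)\| \leq 3 \cdot 2^{-j} \;\; (u \in C), \qquad
\|\psi(u) - \psi(v)\| \geq 2^{-j} \;\; (u \notin C).
\end{equation}
Part 3 of Lemma \ref{l:exit} now gives (L2).
Before Step 7 the volume is at most $2\Gamma B + 1$. By part 4, the lengths $y$ add at most $3\tau b' = 3B$.

The number $|Y'_{F,j}| - |Z_{F,j}|$ is at most twice the number of unblocked requests $(F,j,v)$. Hence
\[
\sum_F \min\{\mu_0, \mu(F)\} \geq \mu_0 b'/4 - 2\mu_0 b'/16 = \mu_0 b'/8.
\]

\textbf{Step II: the algorithm stops.}
Delete an optimum edge set, and let $S$ be the union of a uniformly random subfamily of the components.
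Then $w(\partial S) \leq B$, and $S$ splits each forbidden set with probability at least $1/2$.
Let $x^*_e$ be the probability that $e \in \partial S$. Let $X^*$ be $\E\, \xi_S \xi_S^{\top}$, with its spare diagonal entry
increased to make the trace $QB$. Lemma \ref{l:coord}(a) permits this.

Define the payoff in round $t$ by
\[
\Pi_t(X, x') := \ip{P_t}{X} + \sum_e p_t(e) w(e) x'_e .
\]
We claim that each round which does not stop has
\begin{equation} \label{e:gap}
\Pi_t(X^*, x^*) - \Pi_t(X_t, \hat x) \geq \frac{\mu_0 B}{32\Gamma}.
\end{equation}

Suppose the round ends in Step 3, with $b_c \geq b'/4$ collapsed sets. In each spanning tree, the squared $\psi$-lengths
sum to at most $4A^2\mu_0 + rA^2 4^{-J} \leq 1/32$. By (\ref{e:sketch}) and Lemma \ref{l:coord}(c),
$\ip{P_t}{X_t} \leq \tau b_c/32$ and $\ip{P_t}{X^*} \geq \tau b_c/8$. The difference is at least $3B/128$, which implies (\ref{e:gap}).

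Suppose the round ends in Step 6. A path whose endpoints are split by $S$ uses an edge of $\partial S$, so $\Pi_t(X^*,x^*) \geq 0$.
A flow path at scale $j$ has endpoints with $D \geq 4^{-j}/\Gamma$, by (\ref{e:sketch}) and (\ref{e:region}).
Its $\hat x$-length is at most $4^{-j}/(2\Gamma)$. Each unit of flow on it therefore contributes at most
$-4^{-j}/(2\Gamma)$ to $\Pi_t(X_t, \hat x)$. Every unblocked request sends $\tau$ units, and (\ref{e:gap}) follows.

By Lemma \ref{l:cubes}, an edge meets at most $\kappa$ regions in a round. So $0 \leq p_t(e) \leq \kappa$, and
$\|P_t\| \leq \omega$ by Lemma \ref{l:coord}. Suppose $R$ rounds pass without stopping. Since $X^*$ has trace $QB$ and
$\sum_e w(e)x^*_e \leq B$, two applications of (Q4) bound the sum of the left sides of (\ref{e:gap}) by
$O(QB\omega\sqrt{R \log N})$. This is a contradiction for a suitable
$R = O(\Gamma^2 Q^4 \kappa^2 \log N) = O(N^{O(\delta)})$.

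\textbf{Step III: computing $\psi$.}
Put $W := \exp(\frac{\eta}{2}\sum_{s<t}P_s)$, so that
$D(u,v) = QB\|W(\beta_u - \beta_v)\|^2/\|W\|_{\mathrm{Fr}}^2$, in the Frobenius norm.
Let $\mathbf{G}$ be a fresh standard Gaussian matrix with $\ell$ rows. For a fixed $\zeta \neq 0$, the chi-squared tail bounds show that
$\|\mathbf{G}\zeta\|^2/(\ell\|\zeta\|^2)$ falls outside $[1/\Gamma_0, \Gamma_0]$ with probability at most
$(e/\Gamma_0)^{\ell/2} + (\Gamma_0 e^{1-\Gamma_0})^{\ell/2}$.
Choose $\Gamma_0 = 2^{O(1/\delta)}$ so that, with high probability, the ratio lies in this interval for all columns of $W$ and all
vectors $W(\beta_u - \beta_v)$ with $u \neq v$. Then
\[
\psi(v) := \Gamma_0 \sqrt{QB} \; \mathbf{G}W\beta_v / \|\mathbf{G}W\|_{\mathrm{Fr}}
\]
satisfies (\ref{e:sketch}) with $\Gamma := \Gamma_0^4$. Given $\mathbf{G}W$, all the $\psi(v)$ are found in one pass down $T$.

The exponent in $W$ has norm $N^{O(\delta)}$. Hence all the norms just used lie between $\exp(-N^{O(\delta)})$ and $\exp(N^{O(\delta)})$.
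It suffices to keep $N^{O(\delta)}$ terms of the exponential series and $N^{O(\delta)}$ bits of precision;
the errors are absorbed by doubling $\Gamma_0$.

It remains to multiply a vector by each $P_s$. For $P_s = -L(M)$ this takes two passes over $T$ and one over the $O(\kappa m)$ pairs of $M$.
For the matrix of Lemma \ref{l:coord}(c), change variables from $\zeta$ to the function on the nodes of $T$ which vanishes at the root and has
increment $\zeta_a/\sqrt{c_a}$ along $a$. The form $L(M) + 2QI$ becomes the Laplacian, grounded at the root, of the graph with
weights $M$ on pairs and $2Qc_a$ on tree edges. This graph has $\tilde O(N)$ edges, and (Q3) applies.

\textbf{Step IV: the remaining time.}
To build $Y_{F,j}$, store its points by cubes of diameter $A2^{-j}$. Each cube holds at most one, so by Lemma \ref{l:cubes} a new point is tested,
and a nearby net point found, in time $N^{O(\delta)}$. The same lemma lists the regions containing each vertex.
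The networks of one round have total size $O(\kappa m)$, and their data are polynomially bounded integers after scaling.
Solve their disjoint union, padded to size at least $N$, by (Q2). Each of the $R$ rounds thus takes time $O(N^{1+O(\delta)})$.
\end{proof}

\section{Rounding a layout} \label{s:round}

Fix a layout of volume $\mathcal{V}$. Let $H_s := 1 + 1/2 + \cdots + 1/s$, with $H_0 := 0$.

\subsection{Forbidden sets of any size: random balls} \label{s:balls}

\begin{proposition} \label{p:balls}
In expected time $\tilde O(N)$ one can buy sets of expected total cost $O(\mathcal{V} \log k)$, so that each $F \in \F'$
is split with probability at least $\min\{1,\mu(F)\}/4$.
\end{proposition}

\begin{proof}
Rank the terminals as in (Q5). For each $j$, pick $s_j$ uniformly in $I_j := [4^{-j}/8, 4^{-j}/2)$.
Assign each vertex to the terminal of least rank within distance $s_j$, if there is one.
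The vertices assigned to one terminal form a cell. Buy each cell of scale $j$ independently with probability $4^{-j}$.

By (L1) and (L2), the points of $Z_{F,j}$ are at mutual distance at least $4^{-j}$. They lie in different cells, and each of these cells splits $F$.
So $F$ is split with probability at least $1 - e^{-\mu(F)}$.

Fix an edge $e$, and order the terminals by their distances $d_1 \leq \cdots \leq d_k$ to its nearer endpoint.
If $e$ leaves a cell of scale $j$, then for some $i$ the $i$th terminal has least rank among the first $i$, and
$d_i \leq s_j < d_i + x_e$. The edge leaves at most two cells of each scale. Since the $I_j$ are disjoint, the probability that $e$ is deleted is at most
\[
\sum_j 2 \cdot 4^{-j} \sum_{i=1}^k \frac{1}{i} \cdot \frac{|I_j \cap [d_i, d_i + x_e]|}{(3/8)4^{-j}} \leq \frac{16}{3} H_k x_e . \qedhere
\]
\end{proof}

\subsection{Smoothing the embedding by shortest paths}
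Property (L2) says nothing about the behavior of $\psi$ across very short edges. We now repair this, one scale at a time.

Fix $j$, put $Z := \bigcup_F Z_{F,j}$, and measure distances by $d := 6 \cdot 4^j \, \dist_x$.
Let $n(p,s)$ be the number of terminals within distance $s$ of the vertex $p$. The \textbf{local growth} at $p$ is
\[
g_j(p) := 1 + \sum_{i \geq 0} 4^{-i} \left( H_{n(p, 2^{i+5})} - H_{n(p,1)} \right).
\]

\begin{lemma} \label{l:smooth}
Suppose $Z \neq \emptyset$. In expected time $\tilde O(N)$ one can sample a map $\Psi$ from $V$ to unit vectors of dimension $O(\log N)$ such that:
\begin{enumerate}
\item[(a)] if $p$ and $p'$ are within distance $1$ of $Z$, then
\[
\E \|\Psi(p) - \Psi(p')\|^2 = O\left( d(p,p')^2 \, (g_j(p) + g_j(p')) \right);
\]
\item[(b)] with high probability, $\ip{\Psi(u)}{\Psi(v)} \leq 1/2$ for all $F$ and all distinct $u,v \in Z_{F,j}$.
\end{enumerate}
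\end{lemma}

\begin{proof}
\textbf{Step I: unit vectors.}
Given a random function $U: V \to \R$, take $K = O(\log N)$ independent copies and form the \textbf{circle map}
\[
v \mapsto K^{-1/2} (\cos U_s(v), \sin U_s(v))_{s \leq K}.
\]
Its values are unit vectors. The expected squared distance between the images of $u$ and $v$ is at most $\E (U(u) - U(v))^2$.
By Hoeffding's inequality, with high probability all inner products are within $10^{-5}$ of their means $\E\cos(U(u) - U(v))$.

Apply this first to $(2^{j+1}/A)\ip{\mathbf{g}}{\psi(\cdot)}$, with $\mathbf{g}$ standard Gaussian, and call the result $z$.
A centered Gaussian of variance $\sigma^2$ has mean cosine $e^{-\sigma^2/2}$. By (L1), (L2) and $A = 700$, with high probability
\begin{align}
\|z(u) - z(v)\| &\geq 1 && \mbox{for distinct } u,v \in Z_{F,j}, \label{e:far} \\
\|z(u) - z(v)\| &\leq 1/100 && \mbox{for } v \in Z \mbox{ and } d(u,v) \leq 5. \label{e:near}
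\end{align}
Fix $z$. Only part (b) will use these two inequalities.

\textbf{Step II: a maximum of cones.}
Give each terminal $u$ a fresh rank $\sigma(u)$, and let $\sigma(v,s)$ be the least rank within distance $s$ of $v$.
For $v \in Z$, let $c(v)$ be the terminal of rank $\sigma(v,3)$, and put
\[
\gamma(v) := 1 + \sum_{i \geq 0} 4^{-i} \ln \frac{\sigma(v,3)}{\sigma(v,2^{i+4})}.
\]
All terms are non-negative. Let $\Lambda(v)$ be $16\sqrt{\gamma(v)}$, rounded up to a power of two.
For a fresh standard Gaussian vector $\mathbf{g}$, define
\begin{equation} \label{e:cones}
h_{\mathbf{g}}(p) := \max_{v \in Z} \left\{ \ip{\mathbf{g}}{z(c(v))} + \Lambda(v)(1 - d(v,p)) \right\}.
\end{equation}
Put $U := h_{\mathbf{g}} - h_{\mathbf{g}'}$, where $\mathbf{g}'$ is an independent Gaussian vector and the ranks are the same in both terms.
Let $\Psi$ be the circle map of $U$.

The lists of (Q5) supply $c$ and $\gamma$. Then (\ref{e:cones}) needs one run of Dijkstra's algorithm, with initial labels at the sources,
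for each value of $\Lambda$. As $\gamma(v) \leq 1 + 2\ln(1/\min_u \sigma(u))$, the expected number of values is $O(\log N)$.

\textbf{Step III: distant cones rarely win.}
Let $p$ be within distance $1$ of some $v_0 \in Z$, and let $v^*$ attain the maximum in (\ref{e:cones}), with ties broken by a fixed rule. We claim that
\begin{equation} \label{e:distant}
\E\left[ \Lambda(v^*)^2 \, 1_{\{d(v^*,p) > 2\}} \right] \leq 10^{-5}.
\end{equation}
Given the ranks, each $N_u := \ip{\mathbf{g}}{z(u) - z(c(v_0))}$ is a centered Gaussian of variance at most $4$. Hence, for $t \geq 0$,
\[
\E [N_u^2 \, 1_{\{N_u \geq t\}}] \leq e^{-t^2/16} \, \E [N_u^2 e^{N_u^2/16}] \leq 12 e^{-t^2/16}.
\]
Suppose $2^{i+1} < d(v^*,p) \leq 2^{i+2}$ with $i \geq 0$, and put $u := c(v^*)$ and $s_i := 2^{i+2}+3$.
Comparison with the cone at $v_0$ gives $N_u \geq 2^i \Lambda(v^*)$.
The ball of radius $s_i$ about $p$ contains $u$, and lies inside the ball of radius $2^{i+4}$ about $v^*$. Therefore
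\[
4^i \Lambda(v^*)^2 \geq t_{i,u}^2 := 256 \left( 4^i + \ln \frac{\sigma(u)}{\sigma(p,s_i)} \right).
\]
So $\Lambda(v^*)^2 \leq N_u^2 \, 1_{\{N_u \geq t_{i,u}\}}$. Given the ranks, the expectation in (\ref{e:distant}) is thus at most
\[
12 \sum_{i \geq 0} e^{-16 \cdot 4^i} \sum_{u} \left( \frac{\sigma(p,s_i)}{\sigma(u)} \right)^{2},
\]
where $u$ ranges over the terminals within distance $s_i$ of $p$.
Among independent uniform variables, the ratio of the smallest to the $s$th smallest has second moment $2/(s(s+1))$.
The inner sum therefore has mean at most $2$, and (\ref{e:distant}) follows.

\textbf{Step IV: proof of (a).}
If $v \in Z$ and $d(v,p) \leq 2$, then $\sigma(v,3) \leq \sigma(p,1)$ and $\sigma(v,2^{i+4}) \geq \sigma(p,2^{i+5})$.
This bounds $\gamma(v)$ for all such $v$ by one random variable. Its mean is $g_j(p)$, because $\E \ln(1/\sigma(p,s)) = H_{n(p,s)}$.
Together with (\ref{e:distant}), this gives $\E\Lambda(v^*)^2 = O(g_j(p))$.

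Using the cone of $v^*$ at $p'$ shows that $h_{\mathbf{g}}(p) - h_{\mathbf{g}}(p') \leq \Lambda(v^*) d(p,p')$.
The same holds with $p$ and $p'$ exchanged, and for $\mathbf{g}'$. This proves (a).

\textbf{Step V: proof of (b).}
For $v \in Z$, let $h^\circ_{\mathbf{g}}(v)$ be the maximum (\ref{e:cones}) at $p = v$, restricted to cones based within distance $2$ of $v$.
Since $\Lambda \geq 1$, (\ref{e:distant}) shows that $h^\circ_{\mathbf{g}}(v) = h_{\mathbf{g}}(v)$ except with probability $10^{-5}$.

The representatives $c(\cdot)$ of these cones are within distance $5$ of $v$. Given the ranks, (\ref{e:near}) shows that
\[
e_v(\mathbf{g}) := h^\circ_{\mathbf{g}}(v) - \ip{\mathbf{g}}{z(v)}
\]
is a maximum of affine functions with gradients of norm at most $1/100$. By the Gaussian Poincar\'e inequality its variance is at most $10^{-4}$.
Its mean may be large, but cancels in the difference:
$\E|e_v(\mathbf{g}) - e_v(\mathbf{g}')| \leq \sqrt{2}/100$.

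Let $u,v \in Z_{F,j}$ be distinct. By (\ref{e:far}), $\ip{\mathbf{g} - \mathbf{g}'}{z(u) - z(v)}$ has variance at least $2$. Hence
\[
\E \cos(U(u) - U(v)) \leq e^{-1} + \frac{2\sqrt{2}}{100} + 8 \cdot 10^{-5} < 0.4,
\]
and (b) follows from Step I.
\end{proof}

\subsection{Small forbidden sets: Gaussian thresholds}

\begin{proposition} \label{p:gauss}
In expected time $r^{O(1)} \tilde O(N)$ one can buy sets of expected total cost $O(\mathcal{V} \log r \sqrt{\log k})$,
so that each $F \in \F'$ is split with probability at least $\min\{1,\mu(F)\}/4$.
\end{proposition}

\begin{proof}
Let $\bar\Phi$ be the standard Gaussian tail function. Put $t := \sqrt{6\ln(2r)}$ and $q := \bar\Phi(t)$.
Then $q \leq (2r)^{-3}$, $1/q = r^{O(1)}$, and $e^{-t^2/2} = O(tq)$.

For each $j$ with $Z \neq \emptyset$, sample $\Psi$ from Lemma \ref{l:smooth}. Buy $\lceil 4^{-j}/q \rceil$ independent sets of the form
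\[
S := \{ p \in V : d(p,Z) \leq s \mbox{ and } \ip{\mathbf{g}}{\Psi(p)} \geq t \},
\]
where $s$ is uniform in $[0,1]$ and $\mathbf{g}$ is standard Gaussian. Since $4^J = O(r)$, their number is $O(4^{-j}/q)$.

\textbf{Splitting: } Suppose Lemma \ref{l:smooth}(b) holds at every scale. Each $v \in Z_{F,j}$ lies in $S$ with probability $q$.
For another $u \in Z_{F,j}$ we have $\|\Psi(u) + \Psi(v)\| \leq \sqrt{3}$. As $e^{y^2/2}\bar\Phi(y)$ decreases in $y$,
both lie in $S$ with probability at most
\[
\bar\Phi(2t/\sqrt{3}) \leq e^{-t^2/6} q = q/(2r).
\]
So with probability at least $q|Z_{F,j}|/2$ the set $S$ contains exactly one point of $Z_{F,j}$, and then it splits $F$.
Over all samples, $F$ is split with probability at least $1 - e^{-\mu(F)/2} \geq 0.39 \min\{1,\mu(F)\}$.
The constant $1/4$ allows for the failure of (b).

\textbf{Cost: } Consider two unit vectors at angle $\theta$. Along a great circle through them, $\ip{\mathbf{g}}{\cdot}$ is a sinusoid with
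uniform phase, whose independent amplitude exceeds $t$ with probability $e^{-t^2/2}$. The threshold therefore separates the two vectors with probability at most
$(\theta/\pi)e^{-t^2/2}$.

An edge $e = \{p,p'\}$ can leave $S$ in two ways. The radius $s$ may separate its endpoints while the nearer one passes the threshold, which has
probability at most $q \, d(p,p')$. Otherwise both endpoints are within distance $1$ of $Z$, and the threshold separates them.
By Lemma \ref{l:smooth}(a) and Jensen's inequality, the total probability is
\[
O\left( q t \, d(p,p') \sqrt{g_j(p) + g_j(p')} \right).
\]
Now $d(p,p') \leq 6 \cdot 4^j x_e$. Sum over samples and scales, and apply Cauchy-Schwarz. The probability that $e$ is deleted is at most
\begin{equation} \label{e:total}
O\left( t \, x_e \sqrt{(J+1) \sum_j (g_j(p) + g_j(p'))} \right).
\end{equation}
Fix $i$. The terminal which is $s$th nearest to $p$ contributes $1/s$ to $H_{n(p,2^{i+5})} - H_{n(p,1)}$ only at scales where its
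rescaled distance lies in $(1, 2^{i+5}]$. There are at most $i+5$ such scales. Hence
\[
\sum_j g_j(p) \leq J + 1 + H_k \sum_{i \geq 0} (i+5) 4^{-i} = O(\log k),
\]
using $r \leq k$. Since $t\sqrt{J+1} = O(\log r)$, the bound (\ref{e:total}) is $O(x_e \log r \sqrt{\log k})$.
\end{proof}

\section{Data fusion algorithm based on layouts}

\subsection{Algorithm}
Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon$.
\begin{enumerate}
\item \textbf{Preparation: } Round the weights as in Section \ref{s:weights}, and compute $T$.

\item \textbf{Runs: } For each power of two $B$ between $1$ and $2w(E)$, make $O(\log N)$ independent runs.
A run consists of $O(\log b)$ phases, all on the original graph. Each phase treats the forbidden sets not yet split in that run.
\begin{enumerate}
\item Buy the cheap tree cuts of Section \ref{s:cheap}. End the phase if they split at least half of the sets.
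\item Compute a layout as in Section \ref{s:rounds}.
\item Round it by Proposition \ref{p:gauss} if $\log r \leq \sqrt{\log k}$, and by Proposition \ref{p:balls} otherwise.
\end{enumerate}
Abandon a run if some phase finds no layout in $R$ rounds, or if the run exceeds ten times the bound on its expected time.

\item \textbf{Selection: } Return the lightest feasible set among $E_*$ and the outputs of the runs.
\end{enumerate}

\subsection{Proof of Theorem \ref{t:main}}
\begin{proof}
Proposition \ref{p:gauss} is invoked only when $r = N^{o(1)}$. Every phase therefore takes expected time $O(N^{1+O(\delta)})$, and the
number of phases over all runs is polylogarithmic. The total time is $O(N^{1+\varepsilon})$.

Consider a run with $\OPT \leq B < 2\,\OPT$. With high probability $T$ satisfies (Q1) and all calls to Proposition \ref{p:layout} succeed.
Outside these failures, a phase which starts with $b'$ sets splits at least $\mu_0 b'/32$ of them in expectation, by Propositions
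\ref{p:layout}, \ref{p:balls} and \ref{p:gauss}. Its expected cost is at most
\[
2^{O(1/\delta)} \min\left\{\log k, \; \log r\sqrt{\log k}\right\} B .
\]
As $\mu_0$ is an absolute constant, $O(\log b)$ phases bring the expected number of unsplit sets below $1/10$.
Apply Markov's inequality to this number, to the cost, and to the time. With probability at least $1/2$ the run finishes, is feasible,
and satisfies (\ref{e:ratio}). With high probability one of the $O(\log N)$ runs does so.
\end{proof}

\subsection{Limitations}
When $\log r \geq \sqrt{\log k}$, Theorem \ref{t:main} improves the running time of \cite{gup} but not the order of its factor.

When $r$ is very small, a slower method has a better factor. The linear program of \cite{nag} places two vertices of each forbidden set at distance at least
$1/(r-1)$, and multicut rounding \cite{gvy} then gives $O(r \log b)$.

When $b$ itself is below the factor in (\ref{e:ratio}), it is polylogarithmic in $N$. One can then afford to compute a minimum cut splitting each forbidden set,
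by \cite{li} and \cite{che}. The union of these cuts recovers the factor $b$ of \cite{dar} within the same time bound.

The constants in our algorithm are large, and it has not been implemented.

\textbf{Open Problem: } \textit{Can the factor (\ref{e:ratio}) be achieved, with an absolute constant, in time $\tilde O(N)$?}

\end{document}
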